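# Finite-Sample Guarantees for a Product-Form Cross-Entropy Method, with an Asymptotically Optimal Exponent for Discrete Inputs

Claude

*Autonomous unpublished manuscript*

We study the number of samples that the product-form cross-entropy method needs to estimate a rare-event probability $\alpha$ in a static model. We first bound the sample size of the exact cross-entropy density by a dimension-free power of the smallest relative second moment among product densities. We then modify the multi-stage algorithm, using weighted quantiles, clipped weights and a floor on the fitted probabilities. Suppose a bound is known on the best relative second moment in the fitted family, valid at all intermediate levels. With high probability, the algorithm then stops within $\log_2(1/\alpha)+2$ iterations of explicit size and returns an accurate sampler, for an arbitrary performance function. For $n$ independent inputs with $m$ values each, and such a bound $e^L$ over all product densities, it uses $\exp\{(e+o(1))L\log(nm/L)\}$ function evaluations when $L\to\infty$, $n/L\to\infty$ and $\log(1/\alpha)\le(nm)^3$. No black-box algorithm can improve the constant $e$ in the worst case.

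*Key words:* cross entropy; importance sampling; rare events; sample complexity

---

## 1. Introduction

Many questions about stochastic systems come down to computing a small probability

$$\alpha:=P_f(\mathcal M(Z)\ge a)\in(0,1),$$

where $Z=(Z_1,\dots,Z_n)$ has a known density $f$ and the real-valued measurable function $\mathcal M$ can only be evaluated pointwise. Densities are taken with respect to a product of $\sigma$-finite measures, so discrete distributions are included. Importance sampling (IS) draws i.i.d. points $Z^1,\dots,Z^N$ from a density $g$ and returns

$$\widehat\alpha_N(g)=\frac1N\sum_{j=1}^N I_{\{\mathcal M(Z^j)\ge a\}}\frac{f(Z^j)}{g(Z^j)}.$$

The density $g$ must dominate the zero-variance density $g^*=I_{\{\mathcal M\ge a\}}f/\alpha$. We write

$$\mathcal D(\pi,g)=\int\pi\log\frac\pi g,\qquad V(\pi,g)=\int\frac{\pi^2}{g},\qquad \operatorname{err}_N(g)=\mathbb E\left|\frac{\widehat\alpha_N(g)}{\alpha}-1\right|.$$

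Thus $V(g^*,g)\ge 1$ is the relative second moment of a single draw.

The cross-entropy (CE) method of Rubinstein (1999) chooses $g$ by minimizing $\mathcal D(g^*,g)$. Homem-de-Mello (2007) proved two results about this method over the class $\mathcal G$ of all product densities. The minimizer is the product $\bar g$ of the marginals of $g^*$ (his Proposition 1), and a multi-stage algorithm for estimating $\bar g$ stops after finitely many iterations (his Proposition 2). These results give no explicit bound on the sample sizes or on the error of the final estimate. His paper closes by asking how CE relates to variance minimization, and for finite-sample performance bounds.

We address both questions by measuring CE against the best product density. The main observation is that a product-form CE fit corrects its own errors. Suppose some product density $q$ is good for the current target. Then a fit to any constant fraction of that target is close to $q$. If the fit keeps a little mass everywhere, it also covers the part of the target that it has not seen. Errors therefore do not accumulate from one stage to the next.

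The contributions are the following.

(i) Let $R^*=\inf_{q\in\mathcal G}V(g^*,q)$ be finite and let $\varepsilon\le e^{-3}$. The exact CE density $\bar g$ attains mean relative error $3\varepsilon$ with $C(\varepsilon)(R^*)^{e\log(1/\varepsilon)}$ samples, in any dimension. The exponent is optimal up to an additive constant (Theorem 1).

(ii) We give a multi-stage algorithm that fits product densities with $m$ cells per coordinate, each of probability at least $\eta$. Suppose that at every intermediate level some such density has relative second moment at most $e^L$, with $L$ known. With high probability the algorithm stops within $\log_2(1/\alpha)+2$ iterations and returns a density with an explicit error bound. For $\eta\le e^{-3}$, each iteration uses $nm\,\eta^{-(eL+19)}$ samples, up to logarithmic factors (Theorem 2). No convexity, smoothness or monotonicity is assumed.

(iii) For independent inputs with finitely many values, the resulting exponent is asymptotically optimal among all algorithms that evaluate $\mathcal M$ pointwise, in the regime stated in the abstract (Theorem 3). For monotone $\mathcal M$ and arbitrary independent inputs, a known lower bound on $\alpha$ lets the algorithm compete with all product densities (Corollary 1).

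### 1.1. Literature Review

Chan et al. (2011) compare CE with variance minimization in examples that can be solved analytically. Botev et al. (2016) prove efficiency results for the product of marginals for tails of sums. Ridder (2010) and Tuffin and Ridder (2012) give sufficient conditions under which a learned change of measure is efficient.

For a given density $g$, Chatterjee and Diaconis (2018) relate the required sample size to $\mathcal D(g^*,g)$, provided the log-likelihood ratio is concentrated. Beh et al. (2026) characterize consistency through the law of $g^*/g$ under $g^*$. The assumption-free argument behind their Lemmas 2 and 3 gives a sample size $C(\varepsilon)(R^*)^{1/\varepsilon}$ for $\bar g$. Theorem 1 reduces the exponent $1/\varepsilon$ to $e\log(1/\varepsilon)$.

Less is known about the learning stage. Beh et al. (2025) prove consistency of Gaussian CE schemes with polynomially many samples when $\alpha$ is bounded away from zero. Beh and Morio (2026) propose a nonparametric CE scheme with defensive marginals. Their analysis concerns a fixed member of the family and not the learning step. In optimization, CE and related algorithms have running-time bounds on specific benchmark functions; see the survey of Krejca and Witt (2018). We know of no earlier finite-sample guarantee for product-form CE, relative to the best product density, that covers arbitrary $\mathcal M$ and arbitrarily small $\alpha$.

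The devices in our algorithm are familiar. Clipping of weights is studied by Ionides (2008), and within adaptive IS by Koblents and Míguez (2015). Floors on the marginals are standard in estimation-of-distribution algorithms (Krejca and Witt 2018) and resemble the defensive mixtures of Hesterberg (1995).

## 2. Assessing the CE-Optimal Distribution

We use three standard facts. First, $\mathcal D(\nu,q)\le\log V(\nu,q)$ by Jensen's inequality. Second, applying the same map to two distributions cannot increase $\mathcal D$. Third, if $q\in\mathcal G$ and subscripts denote marginals, then

$$\mathcal D(\nu,q)=\mathcal D\Big(\nu,\prod_i\nu_i\Big)+\sum_i\mathcal D(\nu_i,q_i).\tag{1}$$

We also use a truncation argument in the style of Chatterjee and Diaconis (2018). If $g$ dominates $g^*$, then

$$P_{g^*}(g^*/g>t)\le\varepsilon\quad\Longrightarrow\quad\operatorname{err}_N(g)\le\sqrt{t/N}+2\varepsilon.\tag{2}$$

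To see this, split $Y=g^*(Z)/g(Z)$ into $YI_{\{Y\le t\}}$ and $YI_{\{Y>t\}}$. Under $g$, the first part has second moment at most $t$ and the second has mean at most $\varepsilon$.

### 2.1. The Cross-Entropy Problem with a Floor

Fix $m\ge2$. For each $i$, partition the range of $Z_i$ into cells $C_{i1},\dots,C_{im}$, and fix a density $b_{il}$ that vanishes outside $C_{il}$. For $0\le\eta<1/m$, let $\mathcal G_\eta$ consist of the densities

$$g(z)=\prod_{i=1}^n\sum_{l=1}^m g_{il}\,b_{il}(z_i),\qquad g_{il}\ge\eta,\qquad\sum_l g_{il}=1.$$

If each $Z_i$ takes $m$ values, we use singletons as cells, and then $\mathcal G_0=\mathcal G$. For $\eta>0$, all members of $\mathcal G_\eta$ have the same support. On that support, the ratio of two members depends only on the cells containing the coordinates.

The CE problem over $\mathcal G_\eta$ separates by coordinate and has an explicit solution. The next lemma is a case of the Pythagorean inequality for log-convex families (Csiszár and Matúš 2003). We include its short proof.

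**Lemma 1** *Let $\nu\in\mathbb R^m$ be a probability vector and let $0<\eta<1/m$. Choose $c\in(0,1]$ so that the numbers $g_l=\max\{\eta,c\nu_l\}$ sum to one. Then every probability vector $q$ with $\min_l q_l\ge\eta$ satisfies*

$$\mathcal D(g,q)\le\sum_l\nu_l\log\frac{g_l}{q_l}=\mathcal D(\nu,q)-\mathcal D(\nu,g).$$

*In particular, $g$ minimizes $\mathcal D(\nu,\cdot)$ over such vectors.*

**Proof.** The constant $c$ exists by continuity. Write

$$0\le\mathcal D(g,q)=c\sum_l\nu_l\log\frac{g_l}{q_l}+\sum_l(g_l-c\nu_l)\log\frac{g_l}{q_l}.$$

If $g_l>c\nu_l$, then $g_l=\eta\le q_l$, so the second sum is nonpositive. Hence the first sum is nonnegative, and the claim follows from $c\le1$. ■

### 2.2. A Tail Bound for the Likelihood Ratio

We need a substitute for the triangle inequality. Up to a constant factor, the following one can be derived from the comparison of $\mathcal D$ with the Hellinger distance under a bounded density ratio (Birgé and Massart 1998). Since the constant will appear in an exponent, we give a direct proof.

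**Lemma 2** *Let $\Lambda\ge3$, and let $\nu,g,q$ be densities with $\nu\le e^\Lambda g$. Then*

$$\mathcal D(\nu,g)\le\Lambda\big[\mathcal D(\nu,q)+(e-1)\mathcal D(g,q)\big].$$

**Proof.** Put $\kappa=e-1$ and $d(x,y)=x\log(x/y)-x+y\ge0$, so that $\mathcal D(\nu,g)=\int d(\nu,g)$. This integrand is zero where $g=0$. By homogeneity, it therefore suffices to prove

$$d(x,1)\le\Lambda\,[d(x,y)+\kappa\,d(1,y)]\qquad\text{for }0\le x\le e^\Lambda,\ y>0.$$

The bracket is smallest at $y=(x+\kappa)/e$, where it equals

$$\psi(x)=x\log x-(x+\kappa)\log\frac{x+\kappa}{e}.$$

Let $F(x)=\Lambda\psi(x)-d(x,1)$. Then $F(1)=F'(1)=0$ and

$$F''(x)=\frac1x\left(\frac{\Lambda\kappa}{x+\kappa}-1\right).$$

Put $x_0=(\Lambda-1)\kappa>1$. The function $F$ is convex, and hence nonnegative, on $[0,x_0]$. It is concave on $[x_0,\infty)$, so it remains only to check the endpoint $X=e^\Lambda$. We have

$$\psi(X)=X+\kappa-X\log(1+\kappa/X)-\kappa\log(X+\kappa)\ge X-\kappa(\Lambda+\kappa e^{-3})\ge X-2\Lambda.$$

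Since $d(X,1)=(\Lambda-1)X+1$, it follows that $F(X)\ge e^\Lambda-1-2\Lambda^2$. This is positive for $\Lambda\ge3$. ■

For product densities, the ratio condition is needed only one coordinate at a time. This is why our exponents do not involve $n$.

**Lemma 3** *Let $\pi$ be a density, and let $g,q\in\mathcal G$ be such that $V(\pi,q)$ and $\mathcal D(g,q)$ are finite. Let $\varepsilon\in(0,1)$ and $\Lambda\ge3$. Suppose that either*

*(a) $\pi_i\le\varepsilon e^\Lambda g_i$ for all $i$, or*

*(b) $g,q\in\mathcal G_\eta$ with $\eta\ge e^{-\Lambda}$.*

*Then $P_\pi(\log(\pi/g)>t)\le\varepsilon$, where*

$$t=\Lambda\big[\log V(\pi,q)+2\log(1/\varepsilon)+(e-1)\mathcal D(g,q)\big].$$

**Proof.** Suppose that $E=\{\log(\pi/g)>t\}$ has $P_\pi(E)>\varepsilon$, and let $\nu$ be $\pi$ conditioned on $E$. Since $\nu\ge\pi$ on $E$, we have $\mathcal D(\nu,g)>t$. Since $\nu\le\pi/\varepsilon$, we also have

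$$\mathcal D(\nu,q)\le\log V(\pi,q)+2\log(1/\varepsilon).\tag{3}$$

In case (a), let $\nu_i',g_i',q_i'$ be the laws of $Z_i$ under $\nu,g,q$. In case (b), let them be the laws of the index of the cell containing $Z_i$. In both cases

$$\nu_i'\le e^\Lambda g_i',\qquad\sum_i\mathcal D(g_i',q_i')=\mathcal D(g,q),\qquad\sum_i\mathcal D(\nu_i',q_i')\le\mathcal D(\nu,q),$$

where the last inequality uses (1). Moreover, $\log(q/g)=\sum_i\log(q_i'/g_i')$ holds $\nu$-almost everywhere. All divergences on the right below are finite, and Lemma 2 gives

$$\begin{aligned}
\mathcal D(\nu,g)&=\mathcal D(\nu,q)+\sum_i\big[\mathcal D(\nu_i',g_i')-\mathcal D(\nu_i',q_i')\big]\\
&\le\mathcal D(\nu,q)+(\Lambda-1)\sum_i\mathcal D(\nu_i',q_i')+\Lambda(e-1)\mathcal D(g,q)\\
&\le\Lambda\big[\mathcal D(\nu,q)+(e-1)\mathcal D(g,q)\big].
\end{aligned}$$

By (3), the last expression is at most $t$, a contradiction. ■

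### 2.3. Comparing Cross Entropy with Variance Minimization

Recall that $\bar g=\prod_i g_i^*$ and $R^*=\inf_{q\in\mathcal G}V(g^*,q)$.

**Theorem 1** *Let $0<\varepsilon\le e^{-3}$ and $\ell=\log(1/\varepsilon)$.*

*(a) For every problem with $R^*<\infty$,*

$$\operatorname{err}_N(\bar g)\le3\varepsilon\quad\text{whenever}\quad N\ge e^{2\ell^2+2\ell}\,(R^*)^{e\ell}.$$

*(b) For every integer $k\ge3$ there is a problem with independent binary inputs such that $R^*\le3\sqrt k\,e^{k/e}$ and*

$$\operatorname{err}_N(\bar g)\ge\varepsilon\quad\text{whenever}\quad N\le\tfrac14e^{(\ell-1)k}.$$

**Proof.** (a) Take $q\in\mathcal G$ with $V(g^*,q)<\infty$. By (1), $\mathcal D(\bar g,q)\le\mathcal D(g^*,q)\le\log V(g^*,q)$. Apply Lemma 3(a) with $\pi=g^*$, $g=\bar g$ and $\Lambda=\ell$, and let $V(g^*,q)$ decrease to $R^*$. This gives

$$P_{g^*}\big(\log(g^*/\bar g)>e\ell\log R^*+2\ell^2\big)\le\varepsilon.$$

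Now use (2).

(b) Let $B\subset\{0,1\}^n$ be the set of points with exactly $k$ ones, and let the event be $\{0\}\cup B$. Take i.i.d. Bernoulli inputs, with the parameter chosen so that $P_{g^*}(B)=\varepsilon$. Let $q$ have i.i.d. Bernoulli$(k/(en))$ coordinates. Then

$$V(g^*,q)=\frac{(1-\varepsilon)^2}{q(0)}+\frac{\varepsilon^2}{P_q(B)}.$$

As $n\to\infty$, we have $q(0)\to e^{-k/e}$ and $P_q(B)\to e^{-k/e}(k/e)^k/k!$. Since $k!\le e\sqrt k\,(k/e)^k$, the bound on $R^*$ holds for large $n$.

The coordinates under $\bar g$ are Bernoulli$(\varepsilon k/n)$. Hence

$$\beta:=P_{\bar g}(B)\le\binom nk\Big(\frac{\varepsilon k}{n}\Big)^k\le(e\varepsilon)^k=e^{-(\ell-1)k}\le\varepsilon/3.$$

For the stated $N$, no sample falls in $B$ with probability at least $3/4$. Conditionally on that event, $Y=\widehat\alpha_N(\bar g)/\alpha$ has mean $(1-\varepsilon)/(1-\beta)\le1-2\varepsilon/3$. Since $\mathbb EY=1$,

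$$\mathbb E|Y-1|=2\,\mathbb E(1-Y)_+\ge2\cdot\frac34\cdot\frac{2\varepsilon}3=\varepsilon.\qquad■$$

Thus the smallest power of $R^*$ that guarantees error $\varepsilon$ is $e\log(1/\varepsilon)+O(1)$. The event in (b) can be made arbitrarily rare by requiring one more independent bit to equal one. This changes neither $R^*$ nor the error.

The same example has $V(g^*,\bar g)\ge\varepsilon^2/\beta\ge e^{-k}\varepsilon^{2-k}$. With $k=3$ and $\varepsilon\to0$, this is unbounded although $R^*<16$. The variance under $\bar g$ therefore admits no bound in terms of $R^*$, which is why we work with $\operatorname{err}_N$.

## 3. Estimating Rare-Event Probabilities from Finite Samples

Theorem 1 concerns a density that cannot be computed in advance. We now show how to learn a density with a similar guarantee.

### 3.1. The Algorithm

A *level function* is either the constant $1$ or a function

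$$\mathcal N(z)=I_{\{\mathcal M(z)>\gamma\}}+t\,I_{\{\mathcal M(z)=\gamma\}},\qquad\gamma\in\mathbb R,\ t\in[0,1].$$

The parameter $t$ splits ties, as in a randomized Neyman–Pearson test. Any two level functions are pointwise comparable. For every $p\in(0,1]$ there is one with mean $p$ under $f$, and it is unique $f$-almost everywhere. Fix one and call it $\mathcal N_p$, taking $\mathcal N_\alpha=I_{\{\mathcal M\ge a\}}$.

The intermediate targets are $g_p^*=\mathcal N_pf/p$. They run from $g_1^*=f$ to $g_\alpha^*=g^*$ and satisfy

$$g_p^*\le(p'/p)\,g_{p'}^*\qquad\text{for }p\le p'.\tag{4}$$

Our benchmarks are

$$R:=\sup_{\alpha\le p\le1}\ \inf_{q\in\mathcal G}V(g_p^*,q),\qquad R_\eta:=\sup_{\alpha\le p\le1}\ \inf_{q\in\mathcal G_\eta}V(g_p^*,q).$$

A small floor costs little. Replacing each $q_{il}$ by $(1-m\eta)q_{il}+\eta$ produces a density in $\mathcal G_\eta$ that is at least $(1-m\eta)^nq$. Hence, for every $x>0$,

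$$\eta=\frac{x}{(n+x)m}\quad\Longrightarrow\quad R_\eta\le(1+x/n)^nR_0\le e^xR_0.\tag{5}$$

If the inputs are independent and each $b_{il}$ is the conditional density of $Z_i$ on $C_{il}$, then $f\in\mathcal G_0$. In that case $R_0\le1/\alpha$, so $R_\eta$ is finite for every $\mathcal M$.

The algorithm takes a floor $\eta\in(0,1/m)$, a clipping level $T$ and sample sizes $N_1,N_2,\dots$. Write $p_k=2^{-k}$.

**Algorithm 1:**

1. *Set $k:=1$ and $\widehat g^0:=f$.*

2. *Draw i.i.d. points $Z^1,\dots,Z^{N_k}$ from $\widehat g^{k-1}$ and evaluate $\mathcal M$ at each. For a level function $\mathcal N$, put*
$$W_j(\mathcal N)=\min\left\{\frac{\mathcal N(Z^j)f(Z^j)}{p_k\,\widehat g^{k-1}(Z^j)},\ T\right\},\qquad S(\mathcal N)=\frac1{N_k}\sum_jW_j(\mathcal N).$$

3. *If $S(I_{\{\mathcal M\ge a\}})\ge1$, stop and return $\widetilde g:=\widehat g^{k-1}$.*

4. *Otherwise find a level function $\mathcal N^k$ with $S(\mathcal N^k)=1$. Report failure if there is none.*

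5. *Compute the weighted cell frequencies*
$$\widehat\nu_{il}=\frac1{N_k}\sum_jW_j(\mathcal N^k)\,I_{\{Z_i^j\in C_{il}\}}.$$
*Define $\widehat g^k\in\mathcal G_\eta$ by $\widehat g^k_{il}=\max\{\eta,c_i\widehat\nu_{il}\}$, with $c_i$ as in Lemma 1.*

6. *Set $k:=k+1$ and go to step 2.*

The final estimate is $\widehat\alpha_N(\widetilde g)$, computed from fresh samples and without clipping.

### 3.2. Discussion

Step 4 computes a weighted quantile. Once the values $\mathcal M(Z^j)$ are sorted, the vectors $(\mathcal N(Z^j))_j$ form a monotone piecewise linear path from $(0,\dots,0)$ to $(1,\dots,1)$. The function $S$ is continuous along this path and starts at zero. A solution therefore exists whenever $S(\mathcal N)\ge1$ for some level function $\mathcal N$.

The algorithm of Homem-de-Mello (2007) uses unweighted quantiles, with neither clipping nor a floor. Some change to it is needed for a bound in terms of $R$ and $\log(1/\alpha)$. Take $n=1$, $Z\sim\text{Bernoulli}(\alpha)$, $\mathcal M(z)=z$ and $a=1$, so that $R=1$. That algorithm keeps sampling from $f$ until it draws a one, which takes $1/\alpha$ draws on average.

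It is also necessary that the benchmark involve the intermediate levels. Let $f$ be uniform on $\{0,1\}^n$, and let $\mathcal M$ be the indicator of a random subcube with either one or four points. Then $R^*=1$, yet distinguishing the two cases takes order $2^n$ evaluations.

### 3.3. Convergence and Sample Size

The following is our main result.

**Theorem 2** *Let $0<\eta<1/m$, $\Lambda=\max\{3,\log(1/\eta)\}$ and $\delta\in(0,1)$. Suppose that $R_\eta\le e^L<\infty$. Run Algorithm 1 with*

$$T\ge e^{\Lambda(eL+19)},\qquad N_k=\Big\lceil12\,T\big[nm\log(nm)+\log(6k^2/\delta)\big]\Big\rceil.$$

*With probability at least $1-\delta$, the algorithm stops in step 3 at an iteration $k\le\log_2(1/\alpha)+2$, and returns a density $\widetilde g$ that dominates $g^*$ and satisfies*

$$P_{g^*}(g^*/\widetilde g>T_\varepsilon)\le\varepsilon\quad\text{for all }\varepsilon\in(0,1),\qquad\text{where }T_\varepsilon:=e^{\Lambda(eL+15)}\varepsilon^{-2\Lambda}.$$

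*For such a $\widetilde g$, the final estimate is unbiased, and $\operatorname{err}_N(\widetilde g)\le3\varepsilon$ whenever $N\ge T_\varepsilon/\varepsilon^2$.*

**Proof.** Call iteration $k$ *ready* if the algorithm reaches it and the following two conditions hold:

- $\alpha\le4p_k$.
- For every $p\in(0,1]$ with $p_k/2\le p\le4p_k$, the density $\widehat g^{k-1}$ dominates $g_p^*$ and
$$P_{g_p^*}\big(g_p^*/\widehat g^{k-1}>T_\varepsilon\big)\le\varepsilon\quad\text{for all }\varepsilon\in(0,1).\tag{6}$$

Iteration 1 is ready, because $g_p^*/f\le4\le T_\varepsilon$ for $p\ge1/4$. No iteration with $k>\log_2(1/\alpha)+2$ can be ready.

Condition on the past of a ready iteration $k$. We show that, with probability at least $1-\delta/(2k^2)$, either the algorithm stops with the asserted $\widetilde g$ or iteration $k+1$ is ready. Since $\sum_k\delta/(2k^2)<\delta$, this and (2) prove the theorem. Write $g=\widehat g^{k-1}$, $\pi=g^*_{2p_k}$ and

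$$\overline W_j=W_j(\mathcal N_{2p_k})=\min\{2\pi(Z^j)/g(Z^j),\,T\}.$$

*Locating the level.* The variables $W_j(\mathcal N_{p_k/2})$ have mean at most $1/2$. Since $T\ge2T_{1/4}$, (6) shows that the $\overline W_j$ have mean at least $3/2$. Any $W\in[0,T]$ satisfies $\mathbb Ee^{sW/T}\le\exp\{(e^s-1)\mathbb EW/T\}$ for all real $s$. Markov's inequality, with $s=\log2$ and with $s=-\log(3/2)$, then shows that each of the two inequalities

$$S(\mathcal N_{p_k/2})<1,\qquad S(\mathcal N_{2p_k})>1\tag{7}$$

fails with probability at most $e^{-N_k/(12T)}$.

*A uniform bound on the fit.* This step is needed only if $\alpha\le2p_k$. In that case, compactness gives a nonrandom $q\in\mathcal G_\eta$ with $V(\pi,q)\le e^L$. Note that $q(Z^j)>0$ almost surely, since $R_\eta<\infty$ forces the common support of $\mathcal G_\eta$ to contain that of $f$, up to a null set.

Let $\mathcal H$ be the set of $h\in\mathcal G_0$ whose cell probabilities in each coordinate are proportional to integers in $\{1,\dots,nm\}$. Then $|\mathcal H|\le(nm)^{nm}$. Given $g'\in\mathcal G_\eta$, choose $h_{il}$ proportional to $\lceil nm\,g'_{il}\rceil$. These integers sum to at most $nm+m$ in each coordinate, so

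$$g'\le(1+1/n)^nh\le e\,h.\tag{8}$$

For $h\in\mathcal H$, put $X_j^h=\big(\log[h(Z^j)/q(Z^j)]-L\big)_+$. We use $e^{ux}-1\le u(e^x-1)$ for $u\in[0,1]$, followed by the Cauchy–Schwarz inequality:

$$\begin{aligned}
\mathbb E\exp\Big(\frac{\overline W_jX_j^h}{2T}\Big)&\le1+\frac1T\,\mathbb E\Big[\overline W_j\big(e^{X_j^h/2}-1\big)\Big]\\
&\le1+\frac2Te^{-L/2}\int\pi\sqrt{h/q}\\
&\le1+\frac2Te^{-L/2}\,V(\pi,q)^{1/2}\le1+\frac2T.
\end{aligned}$$

By Markov's inequality and a union bound,

$$\frac1{N_k}\sum_j\overline W_jX_j^h\le5\quad\text{for all }h\in\mathcal H\tag{9}$$

fails with probability at most $|\mathcal H|e^{-N_k/(2T)}$. By the choice of $N_k$, the three failure probabilities add up to at most $\delta/(2k^2)$. Assume from now on that (7) holds, and that (9) holds if $\alpha\le2p_k$.

*The algorithm stops.* In this case $S(\mathcal N_\alpha)\ge1>S(\mathcal N_{p_k/2})$, so $\alpha\ge p_k/2$. Also $\alpha\le4p_k$. Readiness with $p=\alpha$ gives the assertion about $\widetilde g=g$.

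*The algorithm continues.* In this case $S(\mathcal N_\alpha)<1<S(\mathcal N_{2p_k})$. Hence $\alpha\le2p_k=4p_{k+1}$, and step 4 has a solution. Level functions are comparable and $S$ is monotone, so $\mathcal N^k\le\mathcal N_{2p_k}$. Therefore $W_j(\mathcal N^k)\le\overline W_j$.

Choose $h\in\mathcal H$ with $\widehat g^k\le eh$, as in (8). We apply Lemma 1 in each coordinate, and then use $S(\mathcal N^k)=1$ and (9):

$$\mathcal D(\widehat g^k,q)\le\frac1{N_k}\sum_jW_j(\mathcal N^k)\log\frac{\widehat g^k(Z^j)}{q(Z^j)}\le\frac1{N_k}\sum_jW_j(\mathcal N^k)\,(1+L+X_j^h)\le L+6.\tag{10}$$

Now let $p_{k+1}/2\le p\le4p_{k+1}$. By (4), $g_p^*\le8\pi$, so $V(g_p^*,q)\le64e^L$. In particular $q$ dominates $g_p^*$, and hence so does $\widehat g^k$. Lemma 3(b) and (10) show that, with $g_p^*$-probability at least $1-\varepsilon$,

$$\log\frac{g_p^*}{\widehat g^k}\le\Lambda\big[L+\log64+2\log(1/\varepsilon)+(e-1)(L+6)\big]\le\log T_\varepsilon,$$

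because $\log64+6(e-1)<15$. Thus iteration $k+1$ is ready. ■

The right side of (10) depends neither on $k$ nor on the previous density. This is the self-correction described in Section 1. For fixed $\eta$ and the smallest admissible $T$, the total cost is polynomial in $e^L$ and, apart from that factor, nearly linear in $n$ and in $\log(1/\alpha)$.

## 4. Two Classes of Models

Theorem 2 compares the algorithm with the class $\mathcal G_\eta$. We now compare it with all product densities in two settings.

### 4.1. Discrete Distributions

Let each $Z_i$ take values in $\{0,\dots,m-1\}$, so that $R_0=R$. Suppose $R\le e^L$, and take $x=1$ in (5). For fixed $\varepsilon$ and $\delta$, Theorem 2 gives a cost of $(nm)^{O(1+L)}$ times a nearly linear function of $\log(1/\alpha)$. In particular, if product densities with uniformly bounded relative error exist at all levels, then $\alpha$ can be estimated at polynomial cost.

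We next determine the best possible exponent as $L$ grows. Let $\mathcal P(n,m,L)$ be the class of problems with independent inputs in $\{0,\dots,m-1\}$ for which $R\le e^L$ and $\log(1/\alpha)\le(nm)^3$. The last condition keeps the number of iterations polynomial.

A *black-box algorithm* is given $f$, $a$ and $L$, may use randomness, and may evaluate $\mathcal M$ at adaptively chosen points. It *succeeds* if its output lies in $[\alpha/2,3\alpha/2]$. Let $Q(n,m,L)$ be the smallest number of evaluations with which some black-box algorithm succeeds with probability at least $2/3$ on every problem in $\mathcal P(n,m,L)$.

**Theorem 3** *As $L\to\infty$ and $n/L\to\infty$, with $m\ge2$ arbitrary,*

$$\log Q(n,m,L)=(e+o(1))\,L\log\frac{nm}{L}.$$

*Algorithm 1 attains this exponent. For $m=2$, the lower bound holds even when $\mathcal M$ is known to be nondecreasing in each coordinate.*

**Proof.** Put $\lambda=\log(nm/L)$, so that $\lambda\to\infty$.

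*Upper bound.* Take $x=L/\lambda$ in (5). Then $\log R_\eta\le L':=(1+1/\lambda)L$. Also $1/\eta=m(1+n\lambda/L)$, so $\Lambda=(1+o(1))\lambda$.

Apply Theorem 2 with $L'$ in place of $L$, the smallest admissible $T$, $\delta=1/6$ and $\varepsilon=1/36$. Halt the algorithm if it has not stopped after $2(nm)^3+2$ iterations. By Markov's inequality, the final estimate succeeds with probability at least $1-\delta-6\varepsilon=2/3$. The logarithm of the number of evaluations is at most

$$\Lambda(eL'+O(1))+O(\log(nm))=(e+o(1))L\lambda,$$

since $\log(nm)=\lambda+\log L=o(L\lambda)$.

*The hard problems.* Fix $\xi\in(0,1)$ and set

$$k=\lfloor(1-\xi)eL\rfloor,\qquad s=\lceil L\log(n/L)\rceil,\qquad u=((n+1)m)^{-n}.$$

Then $k\to\infty$, $s/k\to\infty$, and eventually $k+2\le s\le n$. Let $|z|$ be the number of nonzero coordinates of $z$, and let $f$ be the product distribution with $f(z)=f(0)u^{|z|}$. For each $y$ with $|y|=s$, define

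$$A_0=\{z:|z|\ge k+1\},\qquad H_y=\{z:|z|=k,\ z_i\in\{0,y_i\}\text{ for all }i\},\qquad A_y=A_0\cup H_y.$$

The problems are $\mathcal M=I_A$ and $a=1$, where $A$ is $A_0$ or one of the $A_y$. For $m=2$, these functions are nondecreasing.

Write $\alpha_0$ and $\alpha_y$ for the corresponding probabilities. We have $\alpha_y\ge f(0)u^k$ and $\alpha_0\le m^nf(0)u^{k+1}$, so $\alpha_y/\alpha_0\ge(n+1)^n>3$. No output can therefore succeed on both $A_0$ and $A_y$.

*Membership in the class.* Since $f(0)\ge m^{-n}\ge u$, we have $\alpha_y\ge\alpha_0\ge u^{k+2}\ge u^n\ge e^{-(nm)^3}$. It remains to bound $R$. For $p\ge\alpha$, the density $g_p^*$ is a mixture of $f$ and $f(\cdot\mid A)$. As $V$ is convex in its first argument, it suffices to find one product density $q$ that is good for both.

We first define a product distribution $q^\circ$.

- For $A=A_y$, put $(r,j)=(s,k)$ and $\theta=j/(er)$. Each coordinate with $y_i\ne0$ equals $y_i$ with probability $\theta$ and is zero otherwise. The other coordinates are zero.
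- For $A=A_0$, put $(r,j)=(n,k+1)$ and $\theta=j/(er)$. Each coordinate is nonzero with probability $\theta$, and is then uniform on the nonzero values.

Let $q$ be obtained from $q^\circ$ as in (5) with $x=1$. Then $q\ge q^\circ/e$ and $q\ge u$ everywhere.

Let $\pi$ be $f$ or $f(\cdot\mid A)$, and let $B$ be the set of points in its support that minimize $|z|$. Both $\pi$ and $q^\circ$ are constant on $B$, and $\pi\le u$ outside $B$. Therefore

$$V(\pi,q)\le1+\frac{e}{P_{q^\circ}(B)}.$$

The probability $P_{q^\circ}(B)$ equals $(1-\theta)^r$ or $\binom rj\theta^j(1-\theta)^{r-j}$. Using $\binom rj\ge(r-j)^j/j!$ and $j!\le e\sqrt j\,(j/e)^j$, both are at least

$$\frac{(1-j/r)^j(1-\theta)^r}{e\sqrt j}=\exp\{-(1+o(1))j/e\}.$$

Hence $\log R\le(1-\xi+o(1))L$, and all these problems eventually belong to $\mathcal P(n,m,L)$.

*Counting evaluations.* Choose $y$ uniformly among the points with $|y|=s$. Any fixed $z$ belongs to $H_y$ with probability at most

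$$\beta=\left(\frac{s}{n(m-1)}\right)^k.$$

Suppose an algorithm uses at most $1/(4\beta)$ evaluations and succeeds on $A_0$ with probability at least $2/3$. Its run on $A_0$ is independent of $y$, and so avoids $H_y$ with probability at least $3/4$. In that case its run on $A_y$, with the same random choices, is identical. It therefore fails on $A_y$ with probability at least $2/3-1/4>1/3$ on average over $y$, and hence for some $y$.

It follows that $Q>1/(4\beta)$. Since $\log(s/L)=o(\lambda)$, this gives $\log Q\ge(1-\xi-o(1))\,eL\lambda$. Finally, let $\xi\to0$. ■

The upper bound was derived from Theorem 2. Hence the coefficient $e$ of $\Lambda L$ in the cost given there cannot be lowered by any other algorithm.

### 4.2. Monotone Models

For continuous inputs, monotonicity allows us to choose the cells in advance. An example is the flow line of Homem-de-Mello (2007), whose completion time is nondecreasing in each of the independent service times.

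**Corollary 1** *Let $Z_1,\dots,Z_n$ be independent with arbitrary distributions, and let $\mathcal M$ be nondecreasing in each coordinate. Suppose that numbers $L$ and $\underline\alpha$ are known with $R\le e^L$ and $0<\underline\alpha\le\alpha$. Let $\varepsilon,\delta\in(0,1)$. Then Algorithm 1, run in quantile coordinates with the cells given below, returns with probability at least $1-\delta$ a density $\widetilde g$ with $\operatorname{err}_N(\widetilde g)\le3\varepsilon$. On that event the total number of evaluations, including the final $N$, is at most*

$$\big(2+n+\log(1/\underline\alpha)\big)^{C(1+L+\log(1/\varepsilon))}\log(2/\delta),$$

*where $C$ is an absolute constant.*

**Proof.** Write $Z_i=F_i^{-1}(1-U_i)$, where $F_i$ is the cdf of $Z_i$ and the $U_i$ are independent and uniform. For $q\in\mathcal G$, the functions $u\mapsto(q_i/f_i)(F_i^{-1}(1-u))$ have integral at most one, and their product gives the same second moment as $q$. Normalizing them cannot increase that moment. We may therefore assume that $f$ is uniform on $(0,1)^n$ and that every $\mathcal N_p$ is nonincreasing in each coordinate.

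Put $x_l=(1+1/n)^{-l}$ and

$$m=1+\Big\lceil(n+1)\big[2\log(1/\underline\alpha)+(n+1)\log(n+2)\big]\Big\rceil.$$

Then $x_{m-1}\le\underline\alpha^2(n+2)^{-n-1}$. Use the cells $(x_l,x_{l-1}]$ for $1\le l<m$, together with $(0,x_{m-1}]$, and take the $b_{il}$ uniform. We claim that

$$R_0\le e^2R+1.\tag{11}$$

Fix $p\in[\alpha,1]$ and $q\in\mathcal G$ with $V(g_p^*,q)<\infty$. With the other factors fixed, $V(g_p^*,q)=\int\Phi_i/q_i$ for a nonincreasing function $\Phi_i$. By the Cauchy–Schwarz inequality, this is minimized by taking $q_i$ proportional to $\sqrt{\Phi_i}$. Making this replacement for $i=1,\dots,n$ in turn, we may assume that every $q_i$ is nonincreasing.

Let $\widetilde q_i$ equal $q_i(x_l)$ on $(x_l,x_{l-1}]$ for $l<m$, and zero on the last cell. Then $\widetilde q_i\ge q_i$ outside the last cell, and

$$\int\widetilde q_i=\Big(1+\frac1n\Big)\sum_{l=1}^{m-1}q_i(x_l)(x_l-x_{l+1})\le1+\frac1n.$$

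Let $q_i'$ be the density proportional to $\widetilde q_i+1/n$. The product $q'$ belongs to $\mathcal G_0$. It satisfies $q'\ge e^{-2}q$ on $(x_{m-1},1)^n$, and $q'\ge(n+2)^{-n}$ everywhere. Since $g_p^*\le1/\underline\alpha$,

$$V(g_p^*,q')\le e^2V(g_p^*,q)+n\,x_{m-1}(n+2)^n\underline\alpha^{-2}\le e^2V(g_p^*,q)+1.$$

This proves (11). With $\eta=1/((n+1)m)$, (5) now gives $R_\eta\le e^{L+4}$. Apply Theorem 2, noting that $m$, $1/\eta$ and the number of iterations are bounded by fixed powers of $2+n+\log(1/\underline\alpha)$. ■

## 5. Concluding Remarks

For a modified CE algorithm, we have replaced finite termination by explicit bounds on the number of iterations, the sample sizes and the final error. The benchmark is the best product density at each level, which the algorithm does not need to know. For discrete inputs, in the regime of Theorem 3, no black-box method has a better worst-case exponent.

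The results have limits. The algorithm needs an upper bound on the benchmark, and the guarantee concerns mean absolute error and not variance. The additive constants in the exponents are large and have not been optimized, so the prescribed sample sizes are not meant as practical advice. It would be useful to identify natural models, such as longest-path networks, in which the logarithmic factor in the exponent of Corollary 1 can be removed.
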